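# On the Value of Additional Samples in Online Stochastic Optimization with Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Zhang and Poor bounded the regret of projected stochastic gradient descent (SGD) when the distribution varies and one sample arrives per time slot. We ask what $m$ samples per slot are worth under their assumptions. Let $R$ bound the feasible set, $H$ the second moment of the gradients, and $\Delta$ the drift of the optima over $T$ slots. Without drift, additional samples do not change the minimax regret. For $R\ll\Delta\ll RT$, optimally tuned mini-batch SGD has worst-case regret asymptotic to $\sqrt2\sqrt{RHT\Delta}$ for every $m$. We give an algorithm that lowers the constant $\sqrt2$ to $(1-1/m)^{-1/4}$ for $m\ge2$. The optimal constant exceeds $1$ for every $m$ and tends to $1$. If the distributions may depend on past samples, it equals $\sqrt2$ for $m=1$ and is at least $(1-1/m^2)^{-1/4}$ for $m\ge2$. In that model, arbitrarily many samples per slot are worth exactly as much as halving the drift.**

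***Index Terms*—Stochastic optimization, time-varying distributions, dynamic regret, mini-batches, minimax constants**

## I. Introduction

A learner who tracks a moving optimum is limited both by noise and by the age of its data. Cao, Zhang and Poor [1] studied this problem for convex, possibly nonsmooth costs. They obtained a dimension-free regret bound of order $\sqrt{T\Delta}$ for projected SGD. Their learner receives one sample per slot, and they remark in passing that a fixed number of samples can be handled as well.

We ask how much those additional samples can help the best possible learner. Averaging $m$ gradients divides the variance by $m$, which suggests a gain of $\sqrt m$. The static problem suggests no gain, since its minimax regret is exactly $R\sqrt{HT}$ for every $m$. Under drift, neither suggestion is correct. The order of the regret is unchanged, but its leading constant improves, and mini-batch SGD misses the improvement.

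The table gives the coefficient of $\sqrt{RHT\Delta}$ for $R\ll\Delta\ll RT$. *Independent* refers to the model of [1]. In the *reactive* model, the distributions may depend on earlier samples.

| | $m=1$ | $m\ge2$ | $m\to\infty$ |
|---|---|---|---|
| SGD with the best step size, both models | $\sqrt2$ | $\sqrt2$ | $\sqrt2$ |
| Minimax upper bound, both models | $\sqrt2$ | $(1-1/m)^{-1/4}$ | $1$ |
| Lower bound, reactive | $\sqrt2$ | $(1-1/m^2)^{-1/4}$ | $1$ |
| Lower bound, independent | $(80/81)^{-1/4}$ | $(1-1/(9m)^2)^{-1/4}$ | $1$ |

For example, a second sample moves the reactive constant from $1.414$ into $[1.074,1.190]$. The gain comes from learning *when* the optimum moves. Our algorithm keeps a distribution over coarse timetables of the motion, and uses two gradients from the same slot to make the cost of learning the timetable negligible.

The results are information-theoretic. The algorithm takes exponential time, and the lower bounds use dimension $T$.

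### A. Related Work

Regret bounds in terms of path length for online convex optimization go back to Zinkevich [2]. The order $\sqrt{T\Delta}$ was established for minimizers under noisy gradients in [3], and for arbitrary comparators in [4]. Heavy-tailed noise is treated in [5]. These works do not identify the leading constant, and we know of no earlier dimension-free guarantee for general convex costs with a constant below $\sqrt2$. Exact values are available for a fixed comparator [6], [7].

The number of samples per slot needed for a prescribed tracking accuracy was studied in [8]. Mini-batches are known to reduce the noise term for smooth costs [9]. In a fixed dimension, exact cutting planes allow bounded regret against a fixed target [10]. Neither benefit is available under the assumptions of [1] alone.

Our proofs borrow several ideas. Learning over entire comparator paths appears in [11], [12], and we use the standard analysis of follow-the-regularized-leader [13]. The quadratic correction to the linear loss comes from MetaGrad [14], and was combined with nonnegativity of the instantaneous regret in [15]. Estimating a squared mean by a product of independent samples is the double-sampling device of [16]. In the lower bounds, disclosing one coordinate at a time follows [17], and signals that look fair to an uninformed observer are familiar from games with incomplete information [18]. The main new ingredients are the conditional inequality of Lemma 1, the regularizer built on it, and the path construction of Theorem 2.

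Section II presents and analyzes the algorithm. Section III proves the lower bounds, and Section IV concludes.

## II. Online Stochastic Optimization with Several Samples per Slot

### A. Problem Formulation

A set $\mathcal X\subset\mathbb R^n$ and a cost $f(x,\theta)$ are known. In slot $t$, the learner chooses $x_t\in\mathcal X$, possibly at random. It then observes $\theta_{t,1},\dots,\theta_{t,m}$, which are conditionally i.i.d. with law $\mathcal P_t$. Let $F_t(x)=\mathbb E_{\theta\sim\mathcal P_t}f(x,\theta)$, and let $x_t^*$ be a minimizer of $F_t$ over $\mathcal X$, designated by the environment. The regret is

$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big).$$

*1) Independent environments:* The pairs $(\mathcal P_t,x_t^*)$ are fixed in advance. For $m=1$ this is the model of [1].

*2) Reactive environments:* The pair $(\mathcal P_t,x_t^*)$ may depend on earlier samples and on private randomness of the environment.

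Vector norms are Euclidean, and $\nabla f$ denotes a fixed measurable subgradient in $x$. The first three assumptions are those of [1], whose step size also uses the information in the fourth.

*Assumption 1:* $\mathcal X$ is closed and convex, and $\|x\|\le R$ on $\mathcal X$.

*Assumption 2:* Each $f(\cdot,\theta)$ is convex.

*Assumption 3:* $\mathbb E_{\theta\sim\mathcal P_t}\|\nabla f(x,\theta)\|^2\le H$ for all $x\in\mathcal X$ and all $t$.

*Assumption 4:* $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le\Delta$ almost surely, where $\Delta$ is known.

*Definition 1:* The minimax regrets $V_m^{\rm ind}\le V_m^{\rm re}$ are the values of

$$\sup_{n,\mathcal X,f}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\operatorname{Reg}(T)$$

under Assumptions 1–4, over independent and reactive environments respectively.

Unless stated otherwise, $o(1)$ refers to the limit $\Delta/R\to\infty$, $\Delta/(RT)\to0$. By rescaling $x$ and $f$, we take $R=H=1$ in all constructions and proofs.

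Inequality (33) of [1] bounds the regret of projected SGD with step size $\eta$ by

$$\frac{5R^2+2R\Delta}{2\eta}+\frac{\eta HT}{2}.\tag{1}$$

Its proof is pathwise until conditional expectations are taken. It therefore also covers averaged gradients and reactive environments. The minimum of (1) over $\eta$ is $(\sqrt2+o(1))\sqrt{RHT\Delta}$. The Appendix shows that no batch size improves this.

*Proposition 1:* For every $m$, every constant step size and every initial point in $[-R,R]$, some independent environment on $[-R,R]$ forces mini-batch projected SGD to have regret at least $(\sqrt2-o(1))\sqrt{RHT\Delta}$. The $o(1)$ term is uniform in these choices.

**Example.** Consider regression with absolute error:

$$\theta=(A,y),\qquad f(x,\theta)=\|Ax-y\|.\tag{2}$$

For a unit vector $e$, call $(e^{\mathsf T},e^{\mathsf T}x_t^*)$ the *probe* along $e$. Let $\mathcal X$ be the unit ball of $\mathbb R^T$, and draw a fixed optimum uniformly from $\{\pm T^{-1/2}\}^T$. Let all samples in slot $t$ be the probe along coordinate $t$. Every learner loses at least $T^{-1/2}$ per slot in expectation. The usual static bound for SGD, started at the projection of the origin, matches this. Hence $V_m^{\rm ind}=V_m^{\rm re}=R\sqrt{HT}$ for all $m$ when $\Delta=0$.

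### B. Algorithm

Fix $m\ge2$ and put

$$\kappa=\frac1m,\quad \lambda=\frac1{\sqrt{1-\kappa}},\quad D=1+\Delta,\quad \eta=\sqrt{\frac{\lambda D}{T}},\quad \epsilon=\min\Big\{\frac14,\Big(\frac DT\Big)^{1/12}\Big\}.$$

*1) Paths and timetables:* The paths in $\mathcal X^T$ of length at most $\Delta$ form a compact set. Let $\mathcal U$ be a finite subset that approximates each such path within $1/T$ at every time.

For $u\in\mathcal U$, define *anchors* by $a_1=u_1$ and

$$a_t=\begin{cases}u_t&\text{if }\|u_t-a_{t-1}\|>\epsilon^2,\\ a_{t-1}&\text{otherwise.}\end{cases}$$

Put $b_t=u_t-a_t$ and $k_t=\lceil\|a_t-a_{t-1}\|/\epsilon^3\rceil$. The *timetable* of $u$ is $I=(k_2,\dots,k_T)$. The anchor path has length at most $\Delta$ and makes at most $\Delta/\epsilon^2$ jumps. Therefore

$$\|b_t\|\le\epsilon^2,\qquad \sum_{t=2}^T\|b_t-b_{t-1}\|\le2\Delta,\qquad \epsilon^3\sum_{t=2}^Tk_t\le(1+\epsilon)\Delta.\tag{3}$$

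We regard $u_t,a_t,b_t,k_t,I$ as functions on $\mathcal U$. Let $\mathcal I$ be the set of timetables that occur.

*2) Regularizer:* For a distribution $\mu$ on $\mathcal U$ and a function $v$ on $\mathcal U$, write $\mu[v]$ for the mean of $v$. Write $\mu(i)$ for the probability that $I=i$, and $\mu[v\mid i]$ for the conditional mean. Define

$$Q_\mu(v)=\kappa\|\mu[v]\|^2+(1-\kappa)\sum_{i\in\mathcal I}\mu(i)\,\|\mu[v\mid i]\|^2,$$

where terms with $\mu(i)=0$ vanish. Let $S_t=\tilde u_t\tilde u_t^{\mathsf T}$, where $\tilde u_t=(u_t,1)\in\mathbb R^{n+1}$. Set

$$\begin{aligned}
\Phi_t(\mu)&=Q_\mu(a_t)-\tfrac12\mu[\|a_t\|^2]+\lambda\epsilon^3\textstyle\sum_{s=2}^t\mu[k_s],\\
\Psi_t(\mu)&=Q_\mu(b_t)+2\epsilon^2\textstyle\sum_{s=2}^t\mu[\|b_s-b_{s-1}\|],\\
W_t(\mu)&=\|\mu[S_t]\|_F^2+12\textstyle\sum_{s=2}^t\mu[\|u_s-u_{s-1}\|],
\end{aligned}$$

and

$$\Omega_t(\mu)=\frac{(1+\epsilon)\Phi_t(\mu)+(1+\epsilon^{-1})\Psi_t(\mu)+2\epsilon W_t(\mu)}{2\eta}+\frac1\epsilon\sum_{i\in\mathcal I}\mu(i)\log\mu(i).$$

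Only $\Phi_t$ will contribute to the leading term of the regret.

**Algorithm 1** (Regularized leader over paths). For $t=1,\dots,T$:

1. Choose $\mu_t$ to minimize $\mathcal L_t(\mu)=\sum_{s<t}\mu[\ell_s]+\Omega_t(\mu)$.
2. Play $x_t=\mu_t[u_t]\in\mathcal X$.
3. Compute $g_{t,j}=\nabla f(x_t,\theta_{t,j})$ and $\hat g_t=\frac1m\sum_{j=1}^m g_{t,j}$.
4. Define the loss of a path $u$ by
$$\ell_t(u)=\langle\hat g_t,u_t-x_t\rangle+\epsilon\langle g_{t,1},u_t-x_t\rangle\langle g_{t,2},u_t-x_t\rangle.$$

### C. Performance Analysis

In (1), each unit of drift is charged $2$, the Lipschitz constant of the squared norm on the unit ball. The next lemma lowers the charge to $\lambda$ when the timetable bounds the size of the move.

*Lemma 1:* Let $v,v'$ map $\mathcal U$ into the unit ball, and suppose $\|v'-v\|\le h(I)$ for some function $h$. Then

$$\Big|Q_\mu(v')-\tfrac12\mu[\|v'\|^2]-Q_\mu(v)+\tfrac12\mu[\|v\|^2]\Big|\le\lambda\,\mu[h(I)].$$

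*Proof:* Put $w=(v+v')/2$, $M=\mu[w]$, $M_i=\mu[w\mid i]$ and $N_i=\kappa M+(1-\kappa)M_i$. By factoring each difference of squares, the expression inside the absolute value equals

$$\mu[\langle v'-v,\,2N_I-w\rangle].$$

We have $N_i-M_i=\frac{\kappa}{1-\kappa}(M-N_i)$ and $\langle N_i,M-N_i\rangle\le\|M\|^2/4\le1/4$. Hence

$$\mu\big[\|2N_I-w\|^2\mid i\big]=\mu\big[\|w\|^2\mid i\big]+4\langle N_i,N_i-M_i\rangle\le1+\frac\kappa{1-\kappa}=\lambda^2.$$

Apply the Cauchy–Schwarz inequality conditionally on $I=i$, and average over $i$. ∎

*Lemma 2:* The functions $\Omega_t$ are continuous and convex, and $\Omega_{t+1}\ge\Omega_t$. If $\mu(i)>0$ for all $i\in\mathcal I$, the Bregman divergence $B_t(\nu,\mu)$ of $\Omega_t$ satisfies

$$B_t(\nu,\mu)\ge\frac{\kappa\|d\|^2+(1-\kappa)\sum_i\nu(i)\|d_i\|^2}{2\eta}+\frac\epsilon\eta\|\nu[S_t]-\mu[S_t]\|_F^2+\frac{\mathrm{KL}}\epsilon,\tag{4}$$

where

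$$d=\nu[u_t]-\mu[u_t],\qquad d_i=\nu[u_t\mid i]-\mu[u_t\mid i],\qquad \mathrm{KL}=\sum_i\nu(i)\log\frac{\nu(i)}{\mu(i)}.$$

*Proof:* Lemma 1 with $h(I)=\epsilon^3k_{t+1}$ gives $\Phi_{t+1}\ge\Phi_t$. By (3),

$$|Q_\mu(b_{t+1})-Q_\mu(b_t)|\le2\epsilon^2\mu[\|b_{t+1}-b_t\|],$$

so $\Psi_{t+1}\ge\Psi_t$. Also $\|S_t\|_F\le2$ and $\|S_{t+1}-S_t\|_F\le2\sqrt2\|u_{t+1}-u_t\|$. Since $8\sqrt2<12$, we get $W_{t+1}\ge W_t$.

Each term $\mu(i)\|\mu[v\mid i]\|^2=\|\mu[v\mathbf 1_{I=i}]\|^2/\mu(i)$ is continuous and convex on the simplex. Direct differentiation shows that the Bregman divergence of $\mu\mapsto Q_\mu(v)$ is

$$E(v)=\kappa\|\nu[v]-\mu[v]\|^2+(1-\kappa)\sum_i\nu(i)\|\nu[v\mid i]-\mu[v\mid i]\|^2.$$

This is a positive semidefinite quadratic form in $v$. Since $u_t=a_t+b_t$,

$$E(u_t)\le(1+\epsilon)E(a_t)+(1+\epsilon^{-1})E(b_t),$$

which gives the first term of (4). The other two terms come from $W_t$ and the entropy. All remaining parts of $\Omega_t$ are linear in $\mu$. ∎

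We can now state the main upper bound.

*Theorem 1:* There is an absolute constant $C$ such that, for every $m\ge2$ and every reactive environment satisfying Assumptions 1–4, Algorithm 1 has

$$\operatorname{Reg}(T)\le\Big(1+C\Big(\frac{R+\Delta}{RT}\Big)^{1/12}\Big)\Big(1-\frac1m\Big)^{-1/4}\sqrt{RHT(R+\Delta)}.$$

*Proof:* If $(D/T)^{1/12}>1/4$, the trivial bound $2T$ suffices for large $C$. So assume $D=\epsilon^{12}T$.

Let $\mathbb E_t$ denote expectation given everything that precedes the samples of slot $t$, including $\mathcal P_t$ and $x_t^*$. Then $\bar g_t=\mathbb E_t\hat g_t$ is a subgradient of $F_t$ at $x_t$, and $\|\bar g_t\|\le1$.

*Step 1: Telescoping.* The entropy has infinite slope at zero, so $\mu_t(i)>0$ for every $i\in\mathcal I$. First-order optimality gives $\mathcal L_t(\nu)\ge\mathcal L_t(\mu_t)+B_t(\nu,\mu_t)$ for all $\nu$. Set $\Omega_{T+1}=\Omega_T$ and

$$\sigma_t=\max_\nu\{-\nu[\ell_t]-B_t(\nu,\mu_t)\}.$$

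The regularizers are nondecreasing in $t$, so $\min\mathcal L_{t+1}\ge\min\mathcal L_t-\sigma_t$. Evaluating $\mathcal L_{T+1}$ at the point mass $\delta_u$ of any $u\in\mathcal U$ gives

$$-\sum_{t=1}^T\ell_t(u)\le\Omega_T(\delta_u)-\min\Omega_1+\sum_{t=1}^T\sigma_t.\tag{5}$$

*Step 2: One slot.* We drop the index $t$ from the gradients and use the notation of Lemma 2 with $\mu=\mu_t$. Put

$$\xi=\hat g-\bar g,\qquad s_i=\langle\bar g,\mu[u_t\mid i]-x_t\rangle,\qquad Z=\mu[(u_t-x_t)(u_t-x_t)^{\mathsf T}].$$

Since $d=\sum_i\nu(i)d_i+\sum_i\nu(i)(\mu[u_t\mid i]-x_t)$, the linear part of $-\nu[\ell_t]$ splits as

$$-\langle\hat g,d\rangle=-\langle\xi+\kappa\bar g,d\rangle-(1-\kappa)\sum_i\nu(i)\langle\bar g,d_i\rangle-(1-\kappa)\sum_i\nu(i)s_i.\tag{6}$$

The last term, which accounts for reweighting the timetables, contains no sampling noise. By Young's inequality, the first two terms are at most the first term of (4) plus

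$$\frac\eta2\big(m\|\xi+\kappa\bar g\|^2+(1-\kappa)\|\bar g\|^2\big).$$

For the last term, note that $|s_i|\le2$ and $\sum_i\mu(i)s_i=0$. Jensen's inequality gives $\sum_i\mu(i)s_i^2\le\bar g^{\mathsf T}Z\bar g$. The variational formula for relative entropy, together with $e^y\le1+y+y^2$ for $|y|\le1$, yields

$$-(1-\kappa)\sum_i\nu(i)s_i-\frac{\mathrm{KL}}\epsilon\le\frac1\epsilon\log\sum_i\mu(i)e^{-\epsilon(1-\kappa)s_i}\le\epsilon\,\bar g^{\mathsf T}Z\bar g.$$

Next, $u_t-x_t$ is the image of $\tilde u_t$ under the matrix $[\mathrm{Id},-x_t]$, whose operator norm is at most $\sqrt2$. The quadratic part of $-\nu[\ell_t]$ is therefore at most

$$\begin{aligned}
&-\epsilon\,g_1^{\mathsf T}Zg_2+2\epsilon\|g_1\|\|g_2\|\,\|\nu[S_t]-\mu[S_t]\|_F\\
&\qquad\le-\epsilon\,g_1^{\mathsf T}Zg_2+\epsilon\eta\|g_1\|^2\|g_2\|^2+\frac\epsilon\eta\|\nu[S_t]-\mu[S_t]\|_F^2.
\end{aligned}$$

Adding these bounds and subtracting (4) removes all dependence on $\nu$:

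$$\sigma_t\le\frac\eta2\big(m\|\xi+\kappa\bar g\|^2+(1-\kappa)\|\bar g\|^2\big)+\epsilon\big(\bar g^{\mathsf T}Z\bar g-g_1^{\mathsf T}Zg_2\big)+\epsilon\eta\|g_1\|^2\|g_2\|^2.$$

The first parenthesis has conditional mean $m\mathbb E_t\|\xi\|^2+\|\bar g\|^2=\mathbb E_t\|g_1\|^2\le1$. Since $g_1$ and $g_2$ are conditionally independent, the second parenthesis has mean zero, and $\mathbb E_t\|g_1\|^2\|g_2\|^2\le1$. Thus

$$\mathbb E_t\sigma_t\le(1+2\epsilon)\eta/2.\tag{7}$$

*Step 3: Range of the regularizer.* By (3),

$$\Phi_T(\delta_u)\le\tfrac12+\lambda(1+\epsilon)\Delta,\qquad\Psi_T(\delta_u)\le\epsilon^4+4\epsilon^2\Delta,\qquad W_T(\delta_u)\le4+12\Delta.$$

Also $\Phi_1\ge-\frac12$ and $\Psi_1,W_1\ge0$.

A timetable is a nonnegative integer vector whose entries sum to at most $q=\lceil2D/\epsilon^3\rceil$. Hence

$$\log|\mathcal I|\le\log\binom{T+q}{q}\le q\log\big(e(1+T/q)\big)=O\big(D\epsilon^{-3}\log(1/\epsilon)\big).$$

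As $D=\epsilon^6\sqrt{TD}$, we have $\epsilon^{-1}\log|\mathcal I|=O(\epsilon\sqrt{TD})$. Consequently, with absolute implied constants,

$$\Omega_T(\delta_u)-\min\Omega_1\le(1+O(\epsilon))\frac{\lambda D}{2\eta}.\tag{8}$$

*Step 4: Optimality of the benchmark.* Put $r_t=\langle\bar g_t,x_t-x_t^*\rangle$. Because $x_t^*$ minimizes $F_t$,

$$0\le F_t(x_t)-F_t(x_t^*)\le r_t\le2.$$

It follows that $\mathbb E_t\ell_t(x^*)=-r_t+\epsilon r_t^2\le-(1-2\epsilon)r_t$.

Inequality (5) holds pathwise, so we may apply it to a member $u\in\mathcal U$ within $1/T$ of the realized path $x^*$. For this member,

$$|\ell_t(u)-\ell_t(x^*)|\le\big(\|\hat g_t\|+4\epsilon\|g_{t,1}\|\|g_{t,2}\|\big)/T,$$

and the right side has mean at most $2/T$. Combining (5), (7) and (8) gives

$$(1-2\epsilon)\operatorname{Reg}(T)\le(1+O(\epsilon))\Big(\frac{\lambda D}{2\eta}+\frac{\eta T}2\Big)+2=(1+O(\epsilon))\sqrt{\lambda TD}.$$

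The last step uses $1\le D=\epsilon^6\sqrt{TD}$. Since $\epsilon\le1/4$ and $\sqrt\lambda=(1-1/m)^{-1/4}$, the theorem follows. ∎

## III. Lower Bounds

We return to the cost (2) on the unit ball of $\mathbb R^T$. The environment will alternate between two sources of regret: the learner does not know the new coordinates of the optimum, and it does not know when the optimum will next move.

### A. Hiding the Time of a Move

Fix two points $z^0,z^1$ and a unit vector $e$, with gap $G=|e^{\mathsf T}(z^1-z^0)|>0$. During a *waiting phase* the optimum is $z^h$, where the hidden bit $h$ can change only from $0$ to $1$.

With probability $1-p$, a sample is blank and has zero cost. Otherwise it is a *vote* for some $j\in\{0,1\}$, namely the sample $p^{-1/2}(e^{\mathsf T},e^{\mathsf T}z^j)$. Assumption 3 holds with $H=1$. If a vote equals $h$ with probability at least $1/2$, then $z^h$ minimizes the expected cost.

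*Lemma 3:* Fix $m$. As $J\to\infty$, there are waiting phases in which every learner has expected regret at least $(1-o(1))G\sqrt{\chi J}$, uniformly in $G$, in each of the following cases.

(a) $\chi=1/(9m)$. The phase lasts $J$ slots, and its distributions are drawn in advance.

(b) $\chi=(1-1/N)/m$, for any fixed integer $N\ge2$. The phase is reactive, and its length $\tau$ satisfies $\mathbb E\tau=(1+o(1))J$ and $\mathbb E\tau^2=O(J^2)$. Given the observed past, each slot of the phase has expected regret at least $G\sqrt{\chi/J}$.

*Proof:* (a) Draw $h$ uniformly, hold it fixed, and let every vote equal $h$. When $l$ slots remain, counting the current one, use $p=1/(ml)$. The probability that no vote has yet appeared is at least $\prod_{j=l+1}^J(1-1/j)=l/J$. In that event $h$ is still uniform, and the slot has expected regret at least $\sqrt p\,G/2$. The total is at least

$$\frac G2\sum_{l=1}^J\frac lJ\cdot\frac1{\sqrt{ml}}\ge\frac G3\sqrt{\frac Jm}.$$

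(b) Use $p=N(N-1)/(mJ)$ and a counter $k$, starting with $k=h=0$. Whenever $k=0$, immediately set $k=1$, and set $h=1$ with probability $1/N$. Votes have the law

$$\Pr(\text{vote }1\mid h=1)=\frac{k+1}{2k},\qquad\Pr(\text{vote }0\mid h=0)=\frac{N-k+1}{2(N-k)}.$$

Both probabilities exceed $1/2$. If a slot contains exactly one vote, increase $k$ by one for a vote $1$, and decrease it by one for a vote $0$. End the phase when $k=N$ or when a slot contains two or more votes.

We claim that during the phase, $\Pr(h=1\mid\text{observed past})=k/N$. This holds at the start and after each reset, and blanks carry no information. If it holds before a vote, then

$$\Pr(h=1,\text{vote }1)=\frac{k+1}{2N},\quad\Pr(h=1,\text{vote }0)=\frac{k-1}{2N},\quad\Pr(h=0,\text{vote }1)=\frac{N-k-1}{2N}.$$

So the vote is marginally uniform, and the posterior becomes $(k\pm1)/N$. This proves the claim.

Since votes are marginally uniform, any action has expected cost at least $\sqrt p\,G/2$. A vote differs from $h$ with probability $1/2-1/N$, so the optimum has expected cost $\sqrt p\,G(1/2-1/N)$. The difference is $\sqrt p\,G/N=G\sqrt{\chi/J}$.

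It remains to estimate $\tau$. Without the rule for multiple votes, the counter is a simple random walk that is reset from $0$ to $1$. Its expected number of steps from $k$ to $N$ is $N(N-1)-k(k-1)$, as one checks in the one-step recurrence. This number of steps has a finite second moment.

As $p\to0$, the probability of a multiple vote before the walk finishes tends to zero. The intervals between nonblank slots are independent geometric variables with mean $(1+o(1))/(mp)$, and they are independent of the contents of those slots. Dominated convergence gives $\mathbb E\tau=(1+o(1))N(N-1)/(mp)$, and also $\mathbb E\tau^2=O(p^{-2})$. ∎

### B. Regret of an Arbitrary Learner

*Theorem 2:* For every fixed $m\ge1$,

$$V_m^{\rm ind}\ge\Big(\big(1-(9m)^{-2}\big)^{-1/4}-o(1)\Big)\sqrt{RHT\Delta}.$$

Moreover, $V_1^{\rm re}=(\sqrt2+o(1))\sqrt{RHT\Delta}$, and for every fixed $m\ge2$,

$$V_m^{\rm re}\ge\Big(\big(1-m^{-2}\big)^{-1/4}-o(1)\Big)\sqrt{RHT\Delta}.$$

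*Proof:* Fix one of the phases of Lemma 3, with its value of $\chi$, and fix $w_1,w_2>0$. Put

$$\alpha=\frac{1-w_1}{1+w_1},\qquad\beta=\frac{1-w_2}{1+w_2},$$

and define $c,v>0$ by

$$\frac1{c^2}=\frac1{1-\alpha^2}+\frac{\beta^2}{1-\beta^2}=\frac{(w_1+w_2)(1+w_1w_2)}{4w_1w_2},\qquad v=c\sqrt{w_1+w_2}.$$

Let

$$L=\Big\lfloor\frac\Delta v\Big\rfloor,\qquad K=\Big\lfloor\frac T{L(1+\chi w_1)}\Big\rfloor,\qquad J=\lfloor\chi w_1K\rfloor.$$

All three tend to infinity, and $L(K+J)\le T$.

*The path.* Choose $L$ disjoint blocks of $K$ coordinates. Let $s_j$ be supported on block $j$, with independent uniform entries $\pm K^{-1/2}$. These vectors are orthonormal. For $1\le i\le L+1$, set

$$z_i=c\sum_{j\le i}\alpha^{i-j}s_j+c\sum_{j>i}\beta^{j-i}s_j,$$

where $j$ ranges over $1,\dots,L$. Summing geometric series gives $\|z_i\|\le1$ and

$$\|z_{i+1}-z_i\|^2\le c^2\Big(\frac{(1-\alpha)^2}{1-\alpha^2}+\frac{(1-\beta)^2}{1-\beta^2}\Big)=v^2.$$

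The optimum will visit $z_1,z_2,\dots$ in order, so its drift is at most $Lv\le\Delta$.

*The stages.* Stage $i\le L$ begins with $K$ slots in which the optimum is $z_i$. In these slots the samples probe the coordinates of block $i$, one coordinate per slot. Each probed value is $\pm c/\sqrt K$, with a sign independent of all earlier observations. The expected regret of these slots is at least $c\sqrt K$.

The stage ends with a waiting phase for $z^0=z_i$ and $z^1=z_{i+1}$, using fresh randomness. We take $e$ proportional to $\sum_{j\le i}\alpha^{i-j}s_j$, so the phase discloses nothing about later blocks. Its gap is

$$G_i=c\sqrt{w_1(1-\alpha^{2i})},$$

which tends to $c\sqrt{w_1}$. After stage $L$, all samples are blank and the optimum stays fixed.

*The total.* By Lemma 3, the expected regret over all stages is at least

$$(1-o(1))\,Lc\big(\sqrt K+\sqrt{\chi w_1J}\big)=(1-o(1))\,c\sqrt{(1+\chi w_1)TL}=(1-o(1))\sqrt{\Lambda T\Delta},$$

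where

$$\Lambda=\frac{c^2(1+\chi w_1)}v=\frac{2(1+\chi w_1)}{w_1+w_2}\sqrt{\frac{w_1w_2}{1+w_1w_2}}.\tag{9}$$

In case (a), the stages fit within $T$ slots. Fixing the random signs and bits gives an independent environment, and at least one such choice attains the average regret.

In case (b), the phase lengths are independent. The total length has mean at most $(1+o(1))T$ and variance $O(T^2/L)$, so its expected excess over $T$ is $o(T)$. Each per-slot lower bound used above is $O(\sqrt{L/T})$. Stopping at time $T$ therefore reduces our bound by only $o(\sqrt{TL})$.

*The parameters.* If $\chi\le1/2$, choose $w_1=\chi/(1-2\chi^2)$ and $w_2=\chi$. The two factors on the right of (9) become $1/\chi$ and $\chi/\sqrt{1-\chi^2}$, so

$$\Lambda=(1-\chi^2)^{-1/2}.$$

Case (a) now gives the independent bound. Case (b), with $N$ arbitrarily large, gives the reactive bound for $m\ge2$.

For $m=1$, use case (b) with $w_2=1$. Then $\Lambda\to2\chi$ as $w_1\to\infty$, and $\chi\to1$ as $N\to\infty$. The matching upper bound is (1). ∎

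The optima in this construction can be made unique. Replace each sample, with probability $\delta$, by $(\mathrm{Id},x_t^*)$, whose cost is $\|x-x_t^*\|$. The observations are unchanged with probability at least $1-mT\delta$, so letting $\delta\to0$ preserves the bounds.

Together, the two theorems determine the limiting constant in both models.

*Corollary 1:* For $V_m=V_m^{\rm ind}$ and for $V_m=V_m^{\rm re}$, the lower and upper limits of $V_m/\sqrt{RHT\Delta}$ exceed $1$ for each $m$, and both tend to $1$ as $m\to\infty$. If every $\mathcal P_t$ is required to be a point mass, the minimax regret is $(1+o(1))\sqrt{RHT\Delta}$, and one gradient per slot attains it.

*Proof:* The first statement combines Theorems 1 and 2. With point masses, the learner can copy its gradient $T$ times and apply Theorem 1 with $m=T$. For the lower bound, omit the waiting phases from the construction, allowing nonunique minimizers as in Section II. This gives (9) with $\chi=0$. Taking $w_1=w_2=w$ yields $\Lambda=(1+w^2)^{-1/2}$, which tends to $1$ as $w\to0$. ∎

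## IV. Conclusion

Under the assumptions of [1], additional samples leave both the static minimax regret and the worst-case constant of SGD unchanged. They nevertheless allow better tracking: two samples per slot suffice to beat SGD, and the optimal constant tends to $1$ as $m$ grows. Against reactive environments, SGD is asymptotically minimax exactly when $m=1$, and the total gain available from further samples is a factor $\sqrt2$.

We have not determined the exact constant for finite $m\ge2$, or for $m=1$ with independent samples. It also remains open whether a polynomial-time algorithm can attain Theorem 1.

## Appendix: Proof of Proposition 1

Take $\mathcal X=[-1,1]$ and $f(x,\theta)=|x-\theta|$. Each $\mathcal P_t$ will be a point mass, so SGD is deterministic and $m$ plays no role. Fix $\delta\in(0,1/4)$. Choose $r\in[1-2\delta,1-\delta]$ so that neither $r$ nor $-r$ lies in the countable set $\{x_1,1,-1\}+\eta\mathbb Z$, which contains all iterates.

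Use $L=\lfloor\Delta/2\rfloor$ blocks of $B=\lfloor T/L\rfloor$ slots. In each block, let $\theta$ be whichever of $\pm r$ is farther from the first iterate of the block. Keep the last value in any remaining slots. This sequence can be computed in advance, and its drift is at most $\Delta$.

Consecutive iterates differ by at least $\min\{\eta,\delta\}$. Two consecutive slots in a block therefore cost at least this much. There are three cases as $B\to\infty$.

- If $\eta\ge B^{-1/4}$, each block costs at least $\lfloor B/2\rfloor\min\{B^{-1/4},\delta\}$.
- If $\eta\le B^{-3/4}$, each of the first $\lfloor B^{3/4}/4\rfloor$ slots of a block costs at least $r-1/4\ge1/4$.
- Otherwise, the iterate comes within $\eta$ of $\theta$ in $o(B)$ slots and stays there. Every block after the first thus starts at distance at least $2r-\eta$. The approach costs at least $(2r-\eta)^2/(2\eta)$, and the remaining slots cost at least $(1-o(1))B\eta/2$.

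In the first two cases the cost per block is eventually larger than $2\sqrt B$. In the third, the arithmetic–geometric mean inequality gives at least $(1-o(1))2r\sqrt B$. Hence, uniformly in $\eta$ and $x_1$,

$$\operatorname{Reg}(T)\ge(1-o(1))\,2r(L-1)\sqrt B=(1-o(1))\,r\sqrt{2T\Delta}.$$

Since $\delta$ is arbitrary, the proposition follows. ∎
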